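\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tphi}{\widetilde\phi}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rng}{rng}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Plan}{Plan}
\DeclareMathOperator{\vecop}{vec}

\title{Bellman-Resolvent Rigidity for Reinforcement Learning:\\
Polynomial-Time Exploration from One Trajectory\\ with Locally Linear Values}
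\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning needs exponentially many samples when only the optimal action-value function $Q^\star$ is linear in known features. We show that it takes polynomial time once linearity extends to the $\eta$-optimal stationary policies, even for exponentially small $\eta$. The reason is a rigidity property of the discounted Bellman resolvent. In every MDP, the action-value function of any stationary policy is, up to exponentially small error, a short linear combination of those of $\eta$-optimal policies. Building on this fact, we give a deterministic algorithm that follows one trajectory of an arbitrary discounted MDP. With probability $1-\delta$, it reports $Q^\star$ at the current state to accuracy $\eps$ and plays an $\eps$-optimal action at all but $\operatorname{poly}(d,(1-\gamma)^{-1},\eps^{-1},\log(B/\eta\delta))$ steps. Here $d$ is the feature dimension and $B$ bounds the coefficients. The algorithm needs no simulator, resets, layering, mixing, coverage, optimization oracle, or invertibility of a projected Bellman matrix. It tolerates approximation error $\eta/\operatorname{poly}$, whereas error $\eta$ already admits the exponentially hard instances. To our knowledge, no polynomial sample bound was known in this setting even with unlimited computation and linearity for all stationary policies.
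\end{abstract}

\section{Introduction}

A guarantee for policy optimization needs stable value estimates and data from the states that matter. Peng's analysis of Bellman-ADMM~\cite{peng} obtains stability from the resolvent $(I-\gamma P_\pi)^{-1}$. Access to the right states is assumed there, through resets with full support and occupancy coverage. With linear function approximation, stability is assumed too, through uniform invertibility of the projected Bellman matrices. We ask whether the resolvent can do the work of both assumptions. Can an agent with good features, dropped into an unknown discounted MDP, learn to act optimally in polynomial time from its own trajectory?

The answer depends on what the features represent. Linearity of $Q^\star$ alone is insufficient~\cite{was,wwk}. Linearity of $Q^\pi$ for every policy suffices with a simulator~\cite{yin}. Without a simulator it gives polynomial sample complexity in layered episodic problems, by a computationally inefficient method~\cite{wgs}. That argument uses one policy to reach a layer and another to continue from it. A stationary policy cannot be spliced in this way, and Mhammedi~\cite{mhammedi} lists the removal of layering as an open problem.

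We answer the question under an assumption close to the hard end of this range: only nearly optimal stationary policies need linear action values. The argument has a structural part, a stability part and an exploration part. The structural part writes the resolvent of any policy, applied to a function supported on states where actions matter, as an exact multiple of a difference of two action-value functions. The stability part uses this identity to evaluate policies from old data by stopping trajectories at such states. The exploration part faces the difficulty that these states are unknown. We fit a predictor of past features from the present state and prove that enough of its predictions are valid exploration rewards.

There are three contributions. First, we prove the rigidity theorem (Theorem~\ref{thm:rigidity}). It involves no features, and it turns realizability near the optimum into realizability for all stationary policies. Second, we give a polynomial-time algorithm that knows $Q^\star$ at its current state at all but polynomially many steps of a single trajectory (Theorem~\ref{thm:main}). The dependence on $B$ and $1/\eta$ is polylogarithmic. Third, we derive a polynomial sample complexity of exploration, global policy optimization without coverage, and the episodic case. The polynomials have large degree, which we have not tried to reduce.

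\section{Related Work}

\paragraph{Linear optimal values.}
When only $Q^\star$ is linear, exponentially many samples are necessary, even with a simulator~\cite{was}. In the online setting this remains true with a constant action gap~\cite{wwk}. There are also computational barriers~\cite{kane}. Efficient algorithms exist under conditions on the transition operator, such as linear MDPs~\cite{jin} and linear Bellman completeness~\cite{gm,fan}.

\paragraph{All-policy realizability.}
The closest work is by Weisz, Gy\"orgy and Szepesv\'ari~\cite{wgs}. We take from them the range of a state, the idea of skipping low-range states with a default action, and the observation that functions dominated by the range have linear expectations. They prove this observation for layered MDPs with all policies realizable. Lemma~\ref{lem:two} gives a stationary and local counterpart by a different argument. Mhammedi~\cite{mhammedi} obtains efficiency relative to a classification oracle, and Ke, Zhang and Wang~\cite{ke} obtain polynomial time for deterministic transitions. Zheng~\cite{zheng} gives a polynomial-time offline method. These works concern episodic problems. In the episodic all-policy case, the $\eps^{-2}$ sample bound of~\cite{wgs} is much smaller than ours.

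\paragraph{Exploration and calibration.}
Our outer loop follows the explore-or-exploit scheme of Kearns and Singh~\cite{ks}, and our guarantee has the ``knows what it knows'' form of~\cite{kwik}. Backward prediction was used to decode latent states in~\cite{du}, and comparison with truncated dynamics appears in~\cite{gmr}. Our fitting procedure is the energy-decrement argument of~\cite{ttv} and of multicalibration~\cite{hkrr}. Lemma~\ref{lem:two} can be read as a statement about the value-function polytope~\cite{dadashi}.

\begin{table}[t]
\centering\small
\caption{Access and representation requirements of neighboring results.}
\begin{tabularx}{\textwidth}{@{}lXXXll@{}}
\toprule
Ref. & MDP & Access & Linear $Q^\pi$ for & Samples & Time\\
\midrule
\cite{was,wwk} & Layered & Simulator; episodes & Optimal $\pi$ & Exp. & Exp.\\
\cite{yin} & Discounted & Local simulator & All $\pi$ & Poly. & Poly.\\
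\cite{wgs} & Layered & Episodes & All $\pi$ & Poly. & Inefficient\\
\cite{mhammedi} & Layered & Episodes & All $\pi$ & Poly. & Oracle\\
\cite{ke} & Layered, deterministic & Episodes & All $\pi$ & Poly. & Poly.\\
\textbf{Here} & \textbf{Discounted} & \textbf{One trajectory} & \textbf{$\eta$-optimal stationary $\pi$} & \textbf{Poly.} & \textbf{Poly.}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and Algorithm}

Let $(\cS,\cA,P,r,\gamma)$ be an MDP with $\cS$ finite or countable, $\cA$ finite and $0<\gamma<1$. Put $H=(1-\gamma)^{-1}$. Observed rewards are normalized to lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. A reward may be dependent on the next state. A \emph{policy} is stationary and may be randomized. It is \emph{$\eta$-optimal} if $\|V^\star-V^\pi\|_\infty\le\eta$.

For $F:\cS\times\cA\to\R$, write $F(s,\pi)=\sum_a\pi(a\mid s)F(s,a)$ and $\osc F(s)=\max_aF(s,a)-\min_aF(s,a)$. For bounded $g:\cS\to\R$, define
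\[
G^\pi g=\gamma P(I-\gamma P_\pi)^{-1}g,
\qquad\text{that is,}\qquad
G^\pi g(s,a)=\sum_{t\ge1}\gamma^t\,\E^\pi[g(s_t)\mid s_0=s,a_0=a].
\]

\begin{assumption}[Local realizability]\label{ass:local}
The feature map $\phi:\cS\times\cA\to\R^d$ satisfies $\|\phi(s,a)\|\le1$. For every $\eta$-optimal policy $\pi$ there is $\theta$ with $\|\theta\|\le B$ and $\|Q^\pi-\phi^\top\theta\|_\infty\le\zeta$.
\end{assumption}

We take $\eta\in(0,1]$, $B\ge1$ and $\eps,\delta\in(0,1/2]$. The learner knows these numbers and $\gamma$. It sees $\phi(s,\cdot)$ at the current state, plays an action, and observes the reward and the next state.

Adding a clock to the state does not reduce this problem to the layered one. Suppose that one action leads to a state $z$ with probability $\gamma$ and otherwise to a zero-reward sink, while another leads to $z$ in exactly two steps. With no rewards on the way, both have value $\gamma^2V^\pi(z)$ for every stationary $\pi$, so they may share a feature vector. A policy that consults the clock at $z$ can give them different values.

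\subsection{Markov sampling along one trajectory}

The numerical parameters below are listed in~\eqref{eq:params}. Fix a default action $b$, and also write $b$ for the policy that always plays it. A \emph{record} is a stretch $s_0,a_0,r_0,\dots,s_L$ of the trajectory in which $a_t=b$ for $1\le t<L$. An \emph{epoch} ends when $M$ new records have been collected. Each epoch uses only the records of completed epochs, indexed by $i$. Let $\phi_i=\phi(s_{i,0},a_{i,0})$.

For a positive semidefinite matrix $X$, let $X^\uparrow$ be $X+2\lambda I$ with entries rounded to the nearest multiple of $\lambda/d$. Then $X+\lambda I\preceq X^\uparrow\preceq X+3\lambda I$. Using a Cholesky factorization, define
\[
\widehat\Lambda=\frac1M\sum_i\phi_i\phi_i^\top,\qquad
\Lambda=\widehat\Lambda^\uparrow=\Gamma\Gamma^\top,\qquad
\tphi=\Gamma^{-1}\phi,\qquad
U=\{s:\max_a\|\tphi(s,a)\|>1\}.
\]
A pair $(s,a)$ is \emph{covered} if $s\notin U$. Let $\Pi_U$ be the set of policies that play $b$ on $U$. For a real function $y$ of a record, put $\Reg(y)=M^{-1}\sum_i\tphi_iy_i$. Then $\tphi^\top\Reg(y)$ is a ridge-regression prediction of $y$.

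\subsection{First-hit policy iteration}

For $v\in\R^d$, let $\cW_v=\{s\notin U:\osc(\tphi^\top v)(s)>3\iota\}$. The policy $\pi_v$ is greedy for $\tphi^\top v$ on $\cW_v$, with fixed tie breaking, and plays $b$ elsewhere. Let $[\,\cdot\,]$ round coordinates to the nearest multiple of $\xi/d$. For $u,v,w\in\R^d$, define
\[
h(s)=\tphi(s,\pi_v)^\top w-\tphi(s,b)^\top[u],\quad\text{clipped to }[-3H\sqrt n,3H\sqrt n].
\]
The target $y_{u,v,w}$ of a record is $\gamma^th(s_t)$, where $t\in\{1,\dots,L\}$ is the first time with $s_t\in\cW_v$. It is zero if there is no such time.

The routine $\Plan(u)$ starts from $v=0$ and performs $L+1$ rounds. A round sets $\pi=\pi_v$ and $w=0$, applies the update $w\leftarrow[u+\Reg(y_{u,v,w})]$ a total of $L$ times, and then sets $v=w$. The routine returns the last $\pi$ and the last $v$.

\subsection{Backward calibration}

A \emph{probe} is a pair $j=(i,t)$ with $1\le t\le L$. It has state $S_j=s_{i,t}$, label $Y_j=\tphi_i$ and weight $\mu_j=\gamma^t/M$. Write $\langle X\rangle=\sum_j\mu_jX_j$. We predict the label, which is a past feature, from the state.

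A \emph{spanner} of a bounded subset of $\R^d$ consists of at most $d$ of its members, such that every member is a combination of them with coefficients in $[-2,2]$. Let $\Psi(s)$ be a spanner of $\{\phi(s,a)-\phi(s,b):a\in\cA\}$, computed by a fixed deterministic rule. Let $\Psi_0$ be a spanner of $\bigcup_j\Psi(S_j)$. Define
\[
Z(s)=\frac{\one_U(s)}{4d}\sum_{\psi\in\Psi(s)}\psi\psi^\top,\qquad
\Omega=\Big(4d\sum_{\psi\in\Psi_0}\psi\psi^\top\Big)^\uparrow=\Xi\Xi^\top,\qquad
\widetilde Z(s)=\Xi^{-1}Z(s)\Xi^{-\top},
\]
where $\Xi$ is the Cholesky factor. For a predictor $m:\cS\to\R^d$, put
\[
u(s)=\frac{m(s)}{\|m(s)\|},\qquad
z(s)=\vecop\widetilde Z(s)\otimes(1,u(s)),\qquad
E=\big\langle(Y-m(S))z(S)^\top\big\rangle,
\]
with $u(s)=0$ when $m(s)=0$. Start from $m=0$. While $\|E\|_F>\alpha$, replace $m$ by $m+\bar Ez$ and recompute $u,z,E$. Here $\bar E$ is $E/(nH)$ with entries rounded to the nearest multiple of $\alpha/(2nHd^2)$. From now on $m$ and $u(\cdot)$ denote the final functions, and $u_j=u(S_j)$.

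\subsection{The learner}

\begin{algorithm}[ht]
\caption{Backward-calibrated exploration (one epoch)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\Lambda$ and the directions $u_j$. Put $u_0=\Reg(\sum_{t<L}\gamma^tr_t)$.
\STATE Compute $(\pi_j,v_j)=\Plan(u_j)$ for $j=0$ and for every probe. Give each probe $N$ trials.
\WHILE{fewer than $M$ new records have been collected}
\IF{the current state $s$ is in $U$}
\STATE Collect a record, starting with an action $a$ such that $\|\tphi(s,a)\|>1$.
\ELSIF{some probe $j$ with a trial left has $\tphi(s,a)^\top v_j\ge c$ for some $a$}
\STATE Spend a trial: play $a$, then follow $\pi_j$, stopping on entry to $U$ or after $L$ steps in all.
\STATE If $U$ was entered, collect a record at once as in line 5.
\ELSE
\STATE Announce $\widehat Q(s,\cdot)=\tphi(s,\cdot)^\top v_0$ and play a maximizing action.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

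The learner repeats Algorithm~\ref{alg:main}, starting with no records. Steps spent in records or trials are \emph{exploration steps}. For sufficiently large absolute constants $C_0$ and $C_1$, the parameters are, in order,
\begin{equation}\label{eq:params}
\begin{gathered}
n=\Big\lceil C_0d\log\frac{2dHB}{\eps\eta}\Big\rceil,\quad
\Delta=\frac{\eps^2}{256d^2H},\quad
\kappa=\frac{8Hd}{\Delta},\quad
c=\frac{\Delta}{8H\sqrt{nd}},\quad
p=\frac{c^2}{16H^2\kappa},\\
\iota=\frac{c}{14H^2},\quad
\xi=\frac{\iota^2}{12Hd\kappa},\quad
\sigma=\frac{\xi}{5Hd},\quad
\alpha=\frac{\sigma}{19d^2},\quad
\tau_1=\frac{\sigma}{16H\sqrt n},\quad
\tau_2=\frac{\tau_1\xi}{64d^2H^2},\\
R=\frac{192d^2H^3\sqrt n}{\tau_2},\quad
\bar\zeta=\frac{\sigma}{16\sqrt nR},\quad
\bar B=H^2\Big(\frac9\eta+16n\Big)B,\quad
\lambda=\frac{\sigma^2}{48R^2\bar B^2},\\
L=\Big\lceil H\log\frac{48Hn}{\sigma}\Big\rceil,\quad
\ell=\Big(\frac{2nH}{\eps}\Big)^{C_1},\\
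M=\Big\lceil\frac{144H^2n}{\sigma^2}\Big(n+2\ell+2\log\frac2\delta\Big)\Big\rceil,\quad
N=\Big\lceil\frac8p\Big(M+\log\frac{2n^2ML}{\delta}\Big)\Big\rceil.
\end{gathered}
\end{equation}

\section{Resolvent Rigidity and Local Realizability}

The basic identity lets the policy inside the resolvent be unrelated to the policy that certifies where actions matter.

\begin{lemma}[Two-policy representation]\label{lem:two}
Let $\pi$ and $\pi^\circ$ be policies and let $\tau>0$. Suppose $\|g\|_\infty\le1$ and $g$ vanishes wherever $\osc Q^{\pi^\circ}(s)<\tau$. Then there are policies $\pi^+,\pi^-$ such that
\[
G^\pi g=\frac{4H^2}{\tau}\big(Q^{\pi^+}-Q^{\pi^-}\big),
\qquad \|V^{\pi^\pm}-V^{\pi^\circ}\|_\infty\le\tau.
\]
\end{lemma}

\begin{theorem}[Bellman-resolvent rigidity]\label{thm:rigidity}
In any MDP, for every policy $\pi$, every $\eta\in(0,1]$ and every integer $J\ge1$, there are $\eta$-optimal policies $\pi^1,\dots,\pi^{2J+3}$ and real numbers $c_k$ with
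\[
\Big\|Q^\pi-\sum_kc_kQ^{\pi^k}\Big\|_\infty\le H2^{-J},
\qquad \sum_k|c_k|\le H^2\Big(\frac9\eta+16J\Big).
\]
\end{theorem}

\begin{proposition}[The factor $1/\eta$ is necessary]\label{prop:sharp}
There are a four-state MDP and a policy $\pi$ such that every combination of action-value functions of $\eta$-optimal policies within $\gamma^2/4$ of $Q^\pi$ has $\sum_k|c_k|\ge\gamma/(2\eta)$.
\end{proposition}

In the remaining lemmas we impose Assumption~\ref{ass:local} and
\begin{equation}\label{eq:margins}
2^n>(1+n/\lambda)^d,\qquad H^2(9/\eta+16n)\zeta+H2^{-n}\le\bar\zeta.
\end{equation}
Both inequalities follow from the hypotheses of Theorem~\ref{thm:main}. By Theorem~\ref{thm:rigidity} with $J=n$, \emph{every} policy then has a vector $\theta^\pi$ with
\begin{equation}\label{eq:global}
\|\theta^\pi\|\le\bar B,\qquad\|Q^\pi-\phi^\top\theta^\pi\|_\infty\le\bar\zeta.
\end{equation}
Define $\rng(s)=\sup_\pi\osc Q^\pi(s)$ and $\cR_\tau=\{s:\rng(s)\ge\tau\}$. The learner does not know these sets.

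\begin{lemma}[Resolvent closure]\label{lem:closure}
Let $\tau\ge12d\bar\zeta$, let $g$ be supported on $\cR_\tau$, and put $K=32d^2H^2\|g\|_\infty/\tau$. For every policy $\pi$, we have $\osc G^\pi g\le K\rng$, and there is $\theta$ with $\|\theta\|\le K\bar B$ and $\|G^\pi g-\phi^\top\theta\|_\infty\le K\bar\zeta$.
\end{lemma}

\section{Exploration and Complexity}

Fix an epoch. Let $\theta^\star$ be a fixed vector given by Assumption~\ref{ass:local} for $Q^\star$. The unknown function $f(s)=\theta^{\star\top}Z(s)\theta^\star$ measures how much the choice of action matters at an uncovered state. For $\pi\in\Pi_U$ and covered $(s,a)$, define
\[
x^\pi(s,a)=\tphi(s,a)+\sum_{t\ge1}\gamma^t\,\E^\pi\big[\tphi(s_t,a_t)-\tphi(s_t,b)\mid s_0=s,a_0=a\big].
\]
The differences vanish on $U$, so $\|x^\pi(s,a)\|\le1+2\gamma H\le2H$.

\begin{lemma}[Deterministic bounds]\label{lem:det}
Fewer than $n$ epochs are completed. In every epoch, $\|\Reg(y)\|\le\sqrt n\max_i|y_i|$, calibration makes at most $2ndH^2/\alpha^2$ updates, and $\langle\|m(S)\|\rangle\le2H\sqrt{nd}$.
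\end{lemma}

\begin{lemma}[Regression along the trajectory]\label{lem:reg}
With probability at least $1-\delta/2$, every epoch is \emph{accurate}. This means that $|\tphi^\top\Reg(y)-F|\le\sigma$ on all covered pairs in each of the following cases.
\begin{enumerate}
\item[(a)] $y=\sum_{t<L}\gamma^tr_t$ and $F=Q^b$.
\item[(b)] $y=\sum_{t=1}^L\gamma^tg(s_t)$ and $F=G^bg$, where $g$ is a coordinate of $s\mapsto f(s)(1,u(s))$.
\item[(c)] $y$ is a target formed by $\Plan$ with $\cW_v\subseteq\cR_{\tau_2}$, and $F(s,a)=\E^b[\gamma^Th(s_T)\mid s_0=s,a_0=a]$, where $T\ge1$ is the first hitting time of $\cW_v$ and $\gamma^\infty=0$.
\end{enumerate}
\end{lemma}

The planner tries to maximize $u^\top x^\pi$. It succeeds if this objective hardly distinguishes the actions at low-range states. We measure this by the seminorm
\[
\nu(u)=\sup\big\{\osc(u^\top x^\pi)(s):\pi\in\Pi_U,\ s\notin U\cup\cR_{\tau_2}\big\}\le4H\|u\|,
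\]
where an empty supremum is zero.

\begin{lemma}[Stable off-policy planning]\label{lem:plan}
In an accurate epoch, suppose a call $\Plan(u)$ has $\|u\|\le\sqrt n$ and $\nu(u)\le\iota$. Its output $(\pi,v)$ satisfies, on covered pairs,
\[
|\tphi^\top v-u^\top x^\pi|\le c/2,\qquad
\Big|\tphi^\top v-\sup_{\pi'\in\Pi_U}u^\top x^{\pi'}\Big|\le c/2.
\]
\end{lemma}

Put $\omega_j=\mu_jf(S_j)\|m(S_j)\|$ and $\Sigma=\sum_j\omega_ju_ju_j^\top$, with sums over probes.

\begin{lemma}[Calibrated moments]\label{lem:moments}
In an accurate epoch, for $\pi\in\Pi_U$ and $v\in\R^d$, the following hold on covered pairs:
\[
\Big|\sum_j\omega_ju_j^\top x^\pi-G^\pi f\Big|\le\xi,\qquad
\big|v^\top\Sigma x^\pi-G^\pi[f\,v^\top u(\cdot)]\big|\le\xi\|v\|.
\]
Moreover, $\nu(\Sigma v)\le3\xi\|v\|$.
\end{lemma}

The last inequality says that the planner can handle the range of $\Sigma$. The learner cannot compute $\Sigma$, since the weights depend on $\theta^\star$. But the range of a positive semidefinite sum contains the range of each summand, and the learner does know the vectors $u_j$. To make this quantitative, call a probe \emph{good} if $\omega_j>0$ and $u_j^\top\Sigma^\dagger u_j\le\kappa$, where $\Sigma^\dagger$ is the pseudoinverse.

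\begin{lemma}[Explore or know]\label{lem:explore}
In an accurate epoch, every covered pair $(s,a)$ has the following properties.
\begin{enumerate}
\item[(i)] If $j$ is good and $\tphi(s,a)^\top v_j\ge c$, a trial of $j$ from $(s,a)$ enters $U$ with probability at least $p$.
\item[(ii)] If no good probe has $\tphi(s,a)^\top v_j\ge c$, then $|\tphi(s,a)^\top v_0-Q^\star(s,a)|\le\eps/2$.
\end{enumerate}
\end{lemma}

Probes that are not good may make false predictions. The trial budget limits their cost, so the learner never has to identify them.

\begin{theorem}[Polynomial-time exploration from one trajectory]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n=\lceil C_0d\log(2dHB/(\eps\eta))\rceil$, and suppose Assumption~\ref{ass:local} holds with $\zeta\le\eta(\eps/(2nH))^C$. Over an infinite trajectory, the learner takes at most
\[
N_0=\big\lceil(2nH/\eps)^C\log^2(2/\delta)\big\rceil
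\]
exploration steps. With probability at least $1-\delta$, every other step satisfies
\[
\max_a|\widehat Q(s_t,a)-Q^\star(s_t,a)|\le\eps/2,\qquad
V^\star(s_t)-Q^\star(s_t,a_t)\le\eps.
\]
Memory and arithmetic operations per step are polynomial in $N_0$ and $|\cA|$. The conclusions remain valid if an adversary replaces the current state between passes of the while loop.
\end{theorem}

\section{From Action Values to Policy Performance}

Put $L'=\lceil H\log(1/\eps)\rceil$. Let $V_t^{\rm alg}$ be the conditional expected discounted return of the learner from time $t$, given its history. The first corollary bounds the sample complexity of exploration in the sense of Kakade~\cite{kakade}.

\begin{corollary}[Sample complexity of exploration]\label{cor:pac}
Under the hypotheses of Theorem~\ref{thm:main}, on an uninterrupted trajectory, with probability at least $1-2\delta$,
\[
\#\{t:V_t^{\rm alg}<V^\star(s_t)-3H\eps\}\le L'\Big\lceil\frac8\eps\Big(N_0+1+\log\frac{L'}\delta\Big)\Big\rceil.
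\]
\end{corollary}

For a distribution $\rho$ on states, let $J_\rho(\pi)=\E_{s\sim\rho}V^\pi(s)$.

\begin{corollary}[Global optimality without coverage]\label{cor:policy}
Suppose in addition that the learner can reset to $\rho$, which may be a point mass. Then it can find a policy $\widehat\pi$ with $J_\rho(\pi^\star)-J_\rho(\widehat\pi)\le3H\eps$, with probability at least $1-2\delta$, using polynomially many samples and operations.
\end{corollary}

Replacing $\eps$ by $\eps/(3H)$ gives accuracy $\eps$ in both statements. Peng~\cite{peng} shows that first-order stationarity does not imply optimality without coverage. Corollary~\ref{cor:policy} shows that deliberate exploration overcomes this obstacle at a cost independent of $|\cS|$.

\section{Extensions to Other RL Formulations}

\subsection{Episodic problems}

\begin{corollary}[Layered MDPs]\label{cor:episodic}
Consider a layered MDP with horizon $h_0$, rewards in $[0,1]$, a fixed initial distribution and $\|\phi\|\le1$. Suppose every Markov policy that is $\eta$-optimal at all states has action values within $\zeta$ of a linear function on each layer, with coefficient norm at most $B$. If $\zeta\le\eta/\operatorname{poly}(d,h_0,1/\eps,\log(2B/\eta))$, then an $\eps$-optimal policy for the initial distribution can be found with probability $1-\delta$ from $\operatorname{poly}(d,h_0,1/\eps,\log(B/\eta\delta))$ episodes. The running time is polynomial in these quantities and $|\cA|$.
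\end{corollary}

The special case in which all policies are realizable is the computational question of~\cite{wgs}. The corollary also shows that the tolerance in Theorem~\ref{thm:main} cannot be raised to $\zeta=\eta$. If $Q^\star$ is exactly linear, Assumption~\ref{ass:local} holds with $\zeta=\eta$ for every $\eta$. A polynomial bound independent of $|\cA|$ would then contradict the lower bounds of~\cite{was,wwk}.

\subsection{Other approximation classes}

Theorem~\ref{thm:rigidity} is not tied to finite-dimensional features. Let $\mathcal N$ be any seminorm dominated by $\|\cdot\|_\infty$. If $\mathcal N(Q^\pi)\le\zeta$ for all $\eta$-optimal policies, the triangle inequality gives
\[
\mathcal N(Q^\pi)\le H^2(9/\eta+16J)\zeta+H2^{-J}\qquad\text{for all $\pi$ and all $J\ge1$}.
\]
Examples are the distance to any linear space of functions, taken uniformly or in $L^2$ of a data distribution, and the same distance modulo functions of the state. The last example is the approximation error of an advantage function.

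\section{Conclusion}

The resolvent ties the values of all stationary policies to the values of nearly optimal ones. As a result, linearity in a small neighborhood of the optimum supports stable off-policy planning, and backward calibration turns this planning into efficient exploration along one trajectory. It remains open whether polynomial time is compatible with an $\eps^{-2}$ bound in this setting.

\appendix

\section{Proof Map, Conventions, and Standard Tools}

Appendix~\ref{app:rigidity} proves the structural results. Appendix~\ref{app:empirical} uses them to control regression. Appendix~\ref{app:explore} proves the planning and exploration lemmas and the main theorem. Appendix~\ref{app:performance} proves the corollaries.

Vector norms are Euclidean. We count exact operations on real numbers, including square roots and rounding to the stated grids. The choices~\eqref{eq:params} give $d\le n$, $\lambda\le B^{-2}$, $12d\bar\zeta\le\tau_2\le\tau_1\le\xi$, $4H\xi\le\iota$, $2\xi\le p$, $\xi\le\Delta/4$, and
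\begin{equation}\label{eq:tail}
3H\sqrt n\,\gamma^L\le\sigma/(16\sqrt n).
\end{equation}

We use four standard facts.

\paragraph{Performance difference~\cite{kl}.} If $F^\pi=Q^\pi$, or if $F^\pi=G^\pi g$ for a fixed $g$, then
\begin{equation}\label{eq:pd}
F^{\pi'}-F^\pi=G^{\pi'}\big[F^\pi(\cdot,\pi')-F^\pi(\cdot,\pi)\big].
\end{equation}
The second case is the first applied to the reward $g(s)$. Apply~\eqref{eq:pd} with base policy $b$ and compare with the definition of $x^\pi$. For every $\pi\in\Pi_U$ this gives, with both bounds on covered pairs,
\begin{equation}\label{eq:transfer}
|\tphi^\top u-F^b|\le\sigma\quad\Longrightarrow\quad|u^\top x^\pi-F^\pi|\le2H\sigma.
\end{equation}

\paragraph{Spanners~\cite{ak}.} Every bounded subset of $\R^d$ has a spanner. For a finite set, one can be computed in polynomially many operations.

\paragraph{Self-normalized concentration~\cite[Theorem 1]{aps}.} Let $\phi_i$ be predictable, and let $e_i$ be adapted, conditionally centered and conditionally $K$-sub-Gaussian. Put $X_k=X_0+\sum_{i\le k}\phi_i\phi_i^\top$ with $X_0\succ0$ fixed. With probability at least $1-\delta'$, for all $k$,
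\[
\Big\|\sum_{i\le k}\phi_ie_i\Big\|_{X_k^{-1}}^2\le K^2\Big(\log\frac{\det X_k}{\det X_0}+2\log\frac1{\delta'}\Big).
\]

\paragraph{Chernoff bound.} If successive trials have conditional success probability at least $p$, the probability that $k$ trials occur and fewer than $pk/2$ of the first $k$ succeed is at most $e^{-pk/8}$.

\section{Bellman-Resolvent Rigidity}\label{app:rigidity}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Put $y=(I-\gamma P_\pi)^{-1}g$, $\beta=\tau/(8H^2)$ and
\[
D(s,a)=\beta\big(\gamma(Py)(s,a)-y(s)\big).
\]
Then $\|y\|_\infty\le H$, $\|D\|_\infty\le\tau/(4H)$ and $D(s,\pi)=-\beta g(s)$. We construct $\bar V$ such that both $\bar V+\beta y$ and $\bar V-\beta y$ are value functions.

For bounded $V$, write $q_V=r+\gamma PV$ and define
\[
\mathrm{lo}_V(s)=\max_{\pm}\min_a(q_V\pm D)(s,a),\qquad
\mathrm{up}_V(s)=\min_{\pm}\max_a(q_V\pm D)(s,a),
\]
\[
\mathcal TV(s)=\max\big\{\mathrm{lo}_V(s),\ \min\{\mathrm{up}_V(s),q_V(s,\pi^\circ)\}\big\}.
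\]
Maxima and minima preserve Lipschitz constants, so $\mathcal T$ is a $\gamma$-contraction in the supremum norm. Let $\bar V$ be its fixed point. We have
\begin{equation}\label{eq:ends}
\mathrm{lo}_V(s)\le\min_aq_V(s,a)+\frac{\tau}{4H},\qquad
\mathrm{up}_V(s)\ge\max_aq_V(s,a)-\frac{\tau}{4H}.
\end{equation}
Hence $|\mathcal TV-q_V(\cdot,\pi^\circ)|\le\tau/(4H)$, which gives $\|\bar V-V^{\pi^\circ}\|_\infty\le\tau/4$.

We claim that $\mathrm{lo}_{\bar V}\le\mathrm{up}_{\bar V}$. If $g(s)=0$, then $D(s,\pi)=0$, so $q_{\bar V}(s,\pi)$ is an average over actions of each of $q_{\bar V}\pm D$. Thus $\mathrm{lo}_{\bar V}(s)\le q_{\bar V}(s,\pi)\le\mathrm{up}_{\bar V}(s)$. If $g(s)\ne0$, then $\osc q_{\bar V}(s)\ge\tau-2(\tau/4)=\tau/2$, and the claim follows from~\eqref{eq:ends}.

The fixed-point equation now gives $\mathrm{lo}_{\bar V}\le\bar V\le\mathrm{up}_{\bar V}$. For each sign and state we can therefore mix a minimizing and a maximizing action so that $(q_{\bar V}\pm D)(s,\pi^\pm)=\bar V(s)$. This equation is the Bellman equation
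\[
q_{\bar V\pm\beta y}(s,\pi^\pm)=(\bar V\pm\beta y)(s).
\]
Hence $V^{\pi^\pm}=\bar V\pm\beta y$. It follows that $Q^{\pi^+}-Q^{\pi^-}=2\beta G^\pi g$ and $\|V^{\pi^\pm}-V^{\pi^\circ}\|_\infty\le\tau/4+\beta H\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $g=V^\star-Q^\star(\cdot,\pi)$. Then $0\le g\le\osc Q^\star\le1$, and~\eqref{eq:pd} gives $Q^\pi=Q^\star-G^\pi g$. Put
\[
g_0=g\one\{g>\eta\},\qquad g_k=g\one\{2^{-k}\eta<g\le2^{1-k}\eta\}\quad(1\le k\le J).
\]
The remainder of $g$ is at most $2^{-J}$, so it contributes at most $H2^{-J}$. Apply Lemma~\ref{lem:two} to each rescaled $g_k$, with $\pi^\circ=\pi^\star$ and $\tau=2^{-k}\eta$. The resulting policies are $\eta$-optimal. The two coefficients have magnitude at most $4H^2/\eta$ for $k=0$ and at most $8H^2$ for $k\ge1$. Including $Q^\star$, the total is at most $1+8H^2/\eta+16H^2J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
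Take two absorbing states with values $1$ and $0$. Actions $1$ and $2$ at a state $s_1$ lead to them, respectively. Both actions at $s_0$ lead to $s_1$. Rewards at $s_0$ and $s_1$ are zero. The functional $\chi(Q)=\gamma Q(s_1,1)-Q(s_0,1)$ has norm at most $2$, and $\chi(Q^\pi)=\gamma(V^\star-V^\pi)(s_1)$. It lies in $[0,\gamma\eta]$ for $\eta$-optimal policies and equals $\gamma^2$ for the policy that plays action $2$. Therefore $\gamma\eta\sum_k|c_k|\ge\gamma^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Take a spanner of $\{\theta^\pi\}$, and pad its policies to a list $\pi^1,\dots,\pi^d$. By~\eqref{eq:global},
\[
\rng(s)\le2\sum_{k=1}^d\big(\osc Q^{\pi^k}(s)+2\bar\zeta\big)+2\bar\zeta
\le2d\max_k\osc Q^{\pi^k}(s)+6d\bar\zeta.
\]
So $\cR_\tau$ splits into $d$ sets, on the $k$th of which $\osc Q^{\pi^k}\ge\tau/(4d)$. Apply Lemma~\ref{lem:two} to the restriction of $g$ to each set. This writes $G^\pi g$ as a combination of $2d$ action-value functions whose coefficients have total magnitude at most $K$. The claims follow from the definition of $\rng$ and from~\eqref{eq:global}.
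\end{proof}

\paragraph{Role.} Lemma~\ref{lem:closure} makes the regression targets nearly linear. Its oscillation bound will control $\nu$.

\section{Empirical Bounds Along One Trajectory}\label{app:empirical}

We first collect three properties of $f$. Every feature difference $\psi$ at $s$ satisfies $|\psi^\top\theta^\star|\le\rng(s)+2\bar\zeta\le2$. Hence
\begin{equation}\label{eq:fupper}
0\le f\le\one_U,\qquad f\le\tau_1\ \text{ outside }\cR_{\tau_1}.
\end{equation}
For $s\in U$, the spanner property and Cauchy--Schwarz give
\begin{equation}\label{eq:flower}
V^\star(s)-Q^\star(s,b)\le2\sum_{\psi\in\Psi(s)}|\psi^\top\theta^\star|+2\bar\zeta\le4d\sqrt{f(s)}+2\bar\zeta.
\end{equation}
Finally, with $\vartheta=\Xi^\top\theta^\star$,
\begin{equation}\label{eq:fquad}
f(s)=\vartheta^\top\widetilde Z(s)\vartheta,\qquad
\|\vartheta\|^2=\theta^{\star\top}\Omega\theta^\star\le16d^2+3\lambda B^2\le19d^2.
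\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Each new record has $\phi_i^\top(\widehat\Lambda+\lambda I)^{-1}\phi_i\ge\|\tphi_i\|^2>1$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, completing an epoch at least doubles $\det(\widehat\Lambda+\lambda I)$. After $k$ epochs, $2^k\le(1+k/\lambda)^d$. By~\eqref{eq:margins}, $k$ never reaches $n$.

There are fewer than $nM$ records and $M^{-1}\sum_i\tphi_i\tphi_i^\top\preceq I$. Cauchy--Schwarz gives the bound on $\Reg$. The same facts give $\langle1\rangle\le nH$ and $\langle\|Y\|^2\rangle\le dH$.

The spanner property gives $\psi\psi^\top\preceq\Omega$ for $\psi\in\Psi(S_j)$. Therefore $\operatorname{tr}\widetilde Z(S_j)\le1/4$ and $\|z(S_j)\|\le1$. One update changes $\langle\|Y-m(S)\|^2\rangle$ by at most
\[
-2\operatorname{tr}(E^\top\bar E)+nH\|\bar E\|_F^2
=-\frac{\|E\|_F^2}{nH}+nH\Big\|\bar E-\frac E{nH}\Big\|_F^2
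\le-\frac{3\alpha^2}{4nH},
\]
because the rounding error is at most $\alpha/(2nH)$ in Frobenius norm. This nonnegative energy starts at no more than $dH$, which bounds the number of updates. The triangle inequality gives $\langle\|m(S)\|^2\rangle\le4dH$, and Cauchy--Schwarz gives the last claim. At every update we also have $\|E\|_F\le H\sqrt{nd}\le nH$, so $\|\bar E\|_F\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\textbf{Part (a): a fixed finite class of targets.}
As a function of a record, every target in the lemma is determined by its type and the following grid-valued data.
\begin{itemize}
\item The positive definite matrices $\Lambda$ and $\Omega$, with entries bounded by $17n^2$ and spacing $\lambda/d$.
\item A coordinate index and a list of at most $2ndH^2/\alpha^2$ matrices $\bar E$, each with at most $2d^4$ entries bounded by $2$.
\item The vectors $[u]$, $v$ and $w$, of norm at most $5Hn$ by Lemma~\ref{lem:det}, with spacing $\xi/d$.
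\end{itemize}
The vector $\theta^\star$ is not random, and $\log(1/\lambda)\le n$ by~\eqref{eq:margins}. The logarithm of the number of possible targets is therefore bounded by a fixed polynomial in $n,H,1/\eps$, independently of $M$. Choose $C_1$ so that this bound is at most $\ell$. All these targets are bounded by $3H\sqrt n$.

\textbf{Part (b): noise.}
Fix a target in this class. Let $e_i$ be $y_i$ minus its conditional mean given the history up to the choice of $(s_{i,0},a_{i,0})$. Records start at stopping times and share no transitions. Thus $\phi_i$ is predictable, and $e_i$ is conditionally centered and $3H\sqrt n$-sub-Gaussian. Set both to zero for records that never start. Apply self-normalized concentration with $X_0=M\lambda I$ and $\delta'=e^{-\ell}\delta/2$. At each epoch boundary $X_k\preceq M\Lambda$, and the log-determinant ratio is at most $n$. With probability at least $1-\delta/2$, for all targets and epochs,
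\[
\|\Reg(e)\|^2\le\frac{9H^2n}{M}\Big(n+2\ell+2\log\frac2\delta\Big)\le\frac{\sigma^2}{16}.
\]

\textbf{Part (c): approximate linearity.}
We claim that in each case there is $\theta$ with
\[
\|\theta\|\le R\bar B,\qquad\|F-\phi^\top\theta\|_\infty\le R\bar\zeta+H\tau_1=\frac{\sigma}{8\sqrt n}.
\]
For $F=Q^b$, use~\eqref{eq:global}. For $F=G^bg$, apply Lemma~\ref{lem:closure} to $g\one_{\cR_{\tau_1}}$. By~\eqref{eq:fupper}, the rest of $g$ contributes at most $H\tau_1$.

For a first-hit target, let $\bar h(s)=\E^b[\gamma^{T_0}h(s_{T_0})\mid s_0=s]$, where $T_0\ge0$ is the first hitting time of $\cW_v$. Then $g=(I-\gamma P_b)\bar h$ vanishes outside $\cW_v\subseteq\cR_{\tau_2}$ and is bounded by $6H\sqrt n$. Also $F=\gamma P\bar h=G^bg$. Lemma~\ref{lem:closure} applies with $K\le R$.

\textbf{Part (d): prediction error.}
By~\eqref{eq:tail}, stopping after $L$ steps changes each conditional mean by at most $\sigma/(16\sqrt n)$. So $y_i=\phi_i^\top\theta+e_i'+e_i$ with $|e_i'|\le3\sigma/(16\sqrt n)$, and
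\[
\Reg(y)-\Gamma^\top\theta=-\Gamma^{-1}(\Lambda-\widehat\Lambda)\theta+\Reg(e')+\Reg(e).
\]
The matrix $\Lambda-\widehat\Lambda$ is positive semidefinite and is dominated by both $\Lambda$ and $3\lambda I$. The first term therefore has norm at most $\sqrt{3\lambda}\|\theta\|\le\sigma/4$. The other two have norms at most $3\sigma/16$ and $\sigma/4$. At a covered pair, $\|\tphi\|\le1$ and $\tphi^\top\Gamma^\top\theta=\phi^\top\theta$. Adding the approximation error, which is at most $\sigma/8$, gives a total below $\sigma$.
\end{proof}

\paragraph{Role.} Whether an epoch is accurate is determined at its start. All later estimates within the epoch are deterministic consequences of accuracy.

\section{Planning, Exploration, and Complexity}\label{app:explore}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $\pi^k$ be the policy of round $k=0,\dots,L$, let $\cW^k$ be the associated set $\cW_v$, and let $v^k$ be the vector produced by that round. Put $X^k=u^\top x^{\pi^k}$.

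\textbf{Part (a): evaluation.}
We show by induction that $\cW^k\subseteq\cR_{\tau_2}$ and that $|\tphi^\top v^k-X^k|\le\iota$ on covered pairs. Initially $\cW^0$ is empty. Suppose the inclusion holds in round $k$. The policy $\pi^k$ plays $b$ outside $\cW^k$, so the strong Markov property at the first hitting time $T\ge1$ gives
\[
X^k(s,a)=\tphi(s,a)^\top u+\E^b[\gamma^Th^k(s_T)\mid s,a],\qquad
h^k(s)=X^k(s,\pi^k)-\tphi(s,b)^\top u.
\]
On $\cW^k$ we have $|h^k|\le3H\sqrt n$, so clipping cannot increase the error. If the current $w$ has error $e$ on covered pairs, then $|h-h^k|\le e+\xi$ on $\cW^k$. By Lemma~\ref{lem:reg}(c) and rounding, the next error is at most $\gamma(e+\xi)+\sigma+\xi\le\gamma e+3\xi$. After $L$ updates it is at most $2H\sqrt n\gamma^L+3H\xi\le4H\xi\le\iota$.

If $s\in\cW^{k+1}$, then $\osc X^k(s)>3\iota-2\iota\ge\nu(u)$. By the definition of $\nu$, $s\in\cR_{\tau_2}$. This closes the induction.

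\textbf{Part (b): improvement.}
We use the usual analysis of approximate policy iteration~\cite{bt}. Consider the MDP that allows only $b$ on $U$ and has reward $(\tphi(s,a)-\tphi(s,b))^\top u$. On covered pairs, the action value of $\pi^k$ is $X^k(s,a)-\tphi(s,b)^\top u$. Let $V^k$ be its value function, $V^{\rm opt}$ the optimal value, and $\mathcal B,\mathcal B^\pi$ the Bellman operators of this MDP.

By Part (a), $\pi^{k+1}$ is $2\iota$-greedy for $X^k$ on $\cW^{k+1}$. At other states outside $U$, $\osc X^k\le5\iota$. Thus
\[
\mathcal B^{\pi^{k+1}}V^k\ge\mathcal BV^k-5\iota\ge V^k-5\iota.
\]
It follows that $V^{k+1}\ge V^k-5H\iota$. Applying $\mathcal B^{\pi^{k+1}}$ once more gives $V^{k+1}\ge\mathcal BV^k-5H\iota$. Since $V^0=0$,
\[
\|V^{\rm opt}-V^L\|_\infty\le2H\sqrt n\gamma^L+5H^2\iota\le6H^2\iota.
\]
Together with Part (a) and $7H^2\iota=c/2$, this proves both claims.
\end{proof}

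\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $k=(k_0,v)\in\R^{d+1}$, put $g_k(s)=f(s)(k_0+v^\top u(s))$. By~\eqref{eq:fquad}, $g_k=z^\top(\vecop(\vartheta\vartheta^\top)\otimes k)$. The stopping rule of calibration gives
\[
\|\langle g_k(S)(Y-m(S))\rangle\|\le19d^2\alpha\|k\|=\sigma\|k\|.
\]
Also $\langle g_k(S)Y\rangle=\Reg(\sum_{t=1}^L\gamma^tg_k(s_t))$. Apply Lemma~\ref{lem:reg}(b) and~\eqref{eq:transfer} to each coordinate, and use $\|x^\pi\|\le2H$. This yields
\[
\big|\langle g_k(S)m(S)\rangle^\top x^\pi-G^\pi g_k\big|\le2H\sigma(\sqrt{d+1}+1)\|k\|\le\xi\|k\|.
\]
Since $\langle g_k(S)m(S)\rangle=k_0\sum_j\omega_ju_j+\Sigma v$, the first two claims follow.

For the third, let $\|v\|=1$ and $g=g_{(0,v)}$, so that $|g|\le f$. Split $g$ over $\cR_{\tau_1}$ and its complement. For $s\notin\cR_{\tau_2}$, Lemma~\ref{lem:closure} and~\eqref{eq:fupper} give
\[
\osc G^\pi g(s)\le32d^2H^2\tau_2/\tau_1+2H\tau_1\le\xi.
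\]
Passing from $G^\pi g$ to $v^\top\Sigma x^\pi$ adds at most $2\xi$ to the oscillation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
\textbf{Part (a): the relevant calls to the planner succeed.}
Let $(\lambda_k,e_k)$ be orthonormal eigenpairs of $\Sigma$ with $\lambda_k>0$. Lemma~\ref{lem:moments} gives
\[
\nu(e_k)\le\min\{4H,3\xi/\lambda_k\}\le\sqrt{12H\xi/\lambda_k}.
\]
If $j$ is good, then $u_j$ lies in the range of $\Sigma$. By Cauchy--Schwarz,
\[
\nu(u_j)\le\sqrt{12H\xi}\sum_k\frac{|u_j^\top e_k|}{\sqrt{\lambda_k}}\le\sqrt{12H\xi d\kappa}=\iota.
\]
For $u_0$, Lemma~\ref{lem:reg}(a) and~\eqref{eq:transfer} give $|u_0^\top x^\pi-Q^\pi|\le\xi$ for all $\pi\in\Pi_U$. Thus $\nu(u_0)\le\tau_2+2\xi\le\iota$, and $\|u_0\|\le\sqrt n$ by Lemma~\ref{lem:det}. Lemma~\ref{lem:plan} therefore applies to $u_0$ and to every good probe. In particular,
\begin{equation}\label{eq:exploit}
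\Big|\tphi^\top v_0-\sup_{\pi\in\Pi_U}Q^\pi\Big|\le c/2+\xi\quad\text{on covered pairs}.
\end{equation}

\textbf{Part (b): proof of (i).}
Let $x=x^{\pi_j}(s,a)$. Lemma~\ref{lem:plan} gives $u_j^\top x\ge c/2$. Since $u_j$ lies in the range of $\Sigma$,
\[
c^2/4\le(u_j^\top\Sigma^\dagger u_j)(x^\top\Sigma x)\le\kappa\,x^\top\Sigma x.
\]
Lemma~\ref{lem:moments} with $v=x$, together with $f\le\one_U$, gives $x^\top\Sigma x\le2H(G^{\pi_j}\one_U(s,a)+\xi)$. Hence $G^{\pi_j}\one_U(s,a)\ge2Hp-\xi$. If $q$ is the probability of entering $U$ within $L$ steps, then $G^{\pi_j}\one_U(s,a)\le Hq+H\gamma^L\le Hq+\xi$. Thus $q\ge2p-2\xi\ge p$.

\textbf{Part (c): proof of (ii).}
Let $\pi$ play $\pi^\star$ outside $U$ and $b$ on $U$, and put $x=x^\pi(s,a)$. Suppose that $G^\pi f(s,a)\ge\Delta$. Then $\sum_j\omega_ju_j^\top x\ge3\Delta/4$ by Lemma~\ref{lem:moments}. Since
\[
\sum_j\omega_ju_j^\top\Sigma^\dagger u_j=\operatorname{rank}\Sigma\le d,
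\]
the probes that are not good have total $\omega$-weight at most $d/\kappa$. They contribute at most $2Hd/\kappa=\Delta/4$. The total $\omega$-weight of all probes is at most $2H\sqrt{nd}$ by Lemma~\ref{lem:det}. Some good probe therefore has $u_j^\top x\ge\Delta/(4H\sqrt{nd})=2c$. Lemma~\ref{lem:plan} gives $\tphi(s,a)^\top v_j\ge c$, contrary to the hypothesis.

So $G^\pi f(s,a)<\Delta$. By~\eqref{eq:pd}, \eqref{eq:flower} and Cauchy--Schwarz,
\[
(Q^\star-Q^\pi)(s,a)=G^\pi\big[\one_U(V^\star-Q^\star(\cdot,b))\big](s,a)
\le4d\sqrt{H\Delta}+2H\bar\zeta=\eps/4+2H\bar\zeta.
\]
Combine this with~\eqref{eq:exploit} and $c/2+\xi+2H\bar\zeta\le\eps/4$.
\end{proof}

\paragraph{Role.} Lemma~\ref{lem:explore} holds at every covered pair simultaneously. This is why the learner never needs to return to an earlier state distribution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a): parameters.}
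Put $X=2dHB/(\eps\eta)$. By~\eqref{eq:params}, $1+n/\lambda$ and $2H/\bar\zeta$ are at most $(nX)^{C_2}$, where $C_2$ is absolute and independent of $C_0$. Since $n=\lceil C_0d\log X\rceil$, a sufficiently large $C_0$ gives $2^n>(nX)^{C_2d}$. This proves the first inequality in~\eqref{eq:margins} and gives $H2^{-n}\le\bar\zeta/2$. Moreover, $1/\bar\zeta$ is bounded by a fixed polynomial in $n,H,1/\eps$, and $H^2(9/\eta+16n)\le25H^2n/\eta$. For large $C$, the hypothesis on $\zeta$ gives the second inequality in~\eqref{eq:margins}.

\textbf{Part (b): cost.}
There are at most $n$ epochs. Each has at most $M$ new records and at most $nML$ probes. The number of exploration steps is at most $n(ML+nML\cdot NL)$, which is at most $N_0$ for large $C$. At the start of an epoch, calibration updates the values of $m$ at the probes polynomially many times, and each call to $\Plan$ performs $L(L+1)$ regressions. Every other operation is a spanner computation, a matrix operation, or a scan over probes and actions. This proves the bounds on time and memory.

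\textbf{Part (c): correctness.}
Condition on the start of an accurate epoch. The good probes are then fixed. By Lemma~\ref{lem:explore}(i), each trial of a good probe produces a record with conditional probability at least $p$. If the probe has spent all $N$ trials before some announcement of this epoch, fewer than $M\le pN/2$ of them succeeded. This has probability at most $e^{-pN/8}\le\delta/(2n^2ML)$.

Take a union bound over probes and epochs, and include Lemma~\ref{lem:reg}. With probability at least $1-\delta$, all epochs are accurate and every good probe has a trial left at every announcement. At an announcement in state $s$, no good probe can then have $\tphi(s,a)^\top v_j\ge c$ for any $a$. Lemma~\ref{lem:explore}(ii) gives accuracy $\eps/2$ for all actions, so the greedy action has gap at most $\eps$.

The argument conditions on the past and never uses how the state at the start of a pass arose. It therefore allows adversarial replacement of that state.
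\end{proof}

\section{Policy Performance and Episodic Problems}\label{app:performance}

Call a step \emph{bad} if $V^\star(s_t)-Q^\star(s_t,a_t)>\eps$. For any way of choosing actions, telescoping shows that the conditional loss of value from time $t$ is
\begin{equation}\label{eq:window}
\E_t\sum_{k\ge0}\gamma^k\big(V^\star(s_{t+k})-Q^\star(s_{t+k},a_{t+k})\big)\le H\eps+H\gamma^{L'}+Hq_t\le2H\eps+Hq_t,
\end{equation}
where $q_t$ is the conditional probability of a bad step in $[t,t+L')$.

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Every counted time has $q_t>\eps$ by~\eqref{eq:window}. Fix a residue class modulo $L'$, so that the windows are disjoint. Let $k=\lceil(8/\eps)(N_0+1+\log(L'/\delta))\rceil$. By the Chernoff bound, the probability that the class contains $k$ counted times while at most $N_0$ of their windows contain a bad step is at most $\delta/L'$. By Theorem~\ref{thm:main}, there are at most $N_0$ bad steps with probability at least $1-\delta$. A union bound over the $L'$ classes finishes the proof.
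\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
Run the learner in blocks of $k=\lceil\eps^{-1}\log((N_0+1)/\delta)\rceil$ episodes, each of length $L'$ and started from $\rho$. If a pass of the loop explores, let it finish and start a new block. At the first block without exploration, return the greedy policy $\widehat\pi$ for $\tphi^\top v_0$. This happens within $N_0+1$ blocks.

The policy $\widehat\pi$ is fixed at the start of a block, and the learner follows it until it explores. If its loss exceeds $3H\eps$, then by~\eqref{eq:window} each of its episodes has a bad step with probability greater than $\eps$. The block then has neither exploration nor a bad step with probability at most $(1-\eps)^k\le\delta/(N_0+1)$. On the event of Theorem~\ref{thm:main}, a block without exploration has no bad step. Sum over blocks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:episodic}]
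Connect the last layer to the initial distribution $\rho$. Take $H=h_0+1$, and multiply the reward in layer $h$ by $\beta_h=(1-\gamma)\gamma^{h_0-h}\in[1/(eH),1/H]$. Stationary policies of this MDP are the Markov policies of the episodic one. In layer $h$,
\[
Q^\pi(s,a)=\beta_hQ^\pi_{\rm ep}(s,a)+\gamma^{h_0-h+1}J_\rho(\pi),
\]
and $J_\rho(\pi)$ is the episodic return multiplied by $\beta_1/(1-\gamma^{h_0})$. An episodically optimal policy maximizes both terms. Discounted losses are therefore at least $1/(eH)$ times episodic losses.

With the features $e_h\otimes(\phi,1)/\sqrt2$, Assumption~\ref{ass:local} holds in dimension $(d+1)h_0$, with radius $\eta/(eH)$, error $\zeta$ and norm bound $\sqrt{2h_0(B^2+1)}$. Apply Corollary~\ref{cor:policy} with accuracy $\eps/(3eH^2)$ and confidence parameter $\delta/2$. A reset is performed by finishing the current episode.
\end{proof}

\end{document}
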